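# Optimal inference on the global density in sparse β and p₁ models with unknown supports

Claude

*Autonomous unpublished manuscript*

**Public summary**

- Determine the minimax rate for the global density parameter of the directed sparse β model when the hubs are unknown and a positive fraction of the nodes are not hubs.
- Attain this rate without support recovery or self-loops, for hubs of any strength and a wide range of nonnegative reciprocity.
- Find the exact order of the number of hubs below which inference with the oracle variance is possible.

**Abstract:** Sparse β models give individual parameters to a few hubs only, so that the global density parameter μ can be inferred from a sparse network. We determine how well this can be done when the hubs are unknown. We work in the sparse p₁ model, which adds reciprocity to the directed sparse β model. The baseline degree $\lambda\asymp n\mathrm e^{\mu}$ may range from $n^{\delta-1}$ to order $n$, for any fixed $\delta>0$. Reciprocity is nonnegative and satisfies a growth bound. There are at most $s$ hubs, with $s/n$ bounded away from one, and their effects are arbitrary nonnegative numbers. We prove that the minimax rate in probability for μ is the minimum of one and

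$$\frac1{\sqrt{n\lambda}}+\frac{s}{n\sqrt\lambda\,\log^{3/2}(\mathrm e+s^2/n)}+\frac{s}{n\lambda\log n}.$$

Whenever this rate tends to zero, it is attained by an explicit randomized estimator that knows neither $s$ nor λ. Thus uniformly consistent estimation is possible if and only if $s=o(n\lambda\log n)$. Uniform asymptotic normality with the variance of the model without hubs is attainable if and only if $s=o(\min\{\sqrt n,\sqrt{n\lambda}\log n\})$.

**Keywords:** sparse β model; p₁ model; degree heterogeneity; minimax rate; efficiency; Chebyshev polynomial

**2020 Mathematics Subject Classification:** 05C80; 62C20; 62F12

## 1 Introduction

Observed networks often consist of many nodes with few links and a smaller number of hubs. The p₁ model [1] and the β model [2] describe such heterogeneity by giving parameters to every node, but these parameters cannot all be estimated when degrees are small. Ref. [3] therefore proposed the sparse β model, in which most nodes share a baseline μ and only hubs have additional positive effects. Xu and Feng [4] developed its directed version (DSβM). They allowed self-loops for technical reasons and named the p₁ model without self-loops as their eventual goal.

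The baseline is the parameter whose meaning depends on this structure. It measures the density among ordinary nodes, and every hub effect is defined relative to it. Refs. [3, 4] proved that its maximum likelihood estimator is asymptotically normal when the hubs are known. For unknown hubs, they gave excess risk bounds and showed that the support is recovered if all nonzero effects are large enough. Ref. [5] proved selection consistency of an information criterion under boundedness and separation conditions. Ref. [6] included covariates and obtained inference from an $l_1$ penalty. In the notation of the abstract, its consistency theorem requires $\lambda\gg s\sqrt{n\log n}$. Ref. [7] studied the detection of hubs with a known baseline, and Refs. [8, 9] studied the p₁ model without parameter sparsity.

These results leave a basic question open. In a sparse network, a moderate hub cannot be distinguished from an ordinary node with a few extra edges, and many such hubs together distort the apparent density. The issue is relevant to the data analysis in Ref. [4], where about a third of the nodes receive a nonzero sender effect. How accurately can μ be learned in this situation, and when does the known-support limit theorem survive?

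We answer both questions, without self-loops and with reciprocity, under conditions (2) and (3) below. These conditions put neither a lower nor an upper bound on the nonzero effects.

The closest methodological work is Ref. [10]. It considered $n$ independent Gaussian variables of unit variance, at most $s$ of whose means exceed a common value. For $\sqrt n\ll s\le n/2$, it found the rate $(s/n)\log^{-3/2}(s^2/n)$ for estimating that value; see Ref. [11] for two-sided contamination. The middle term of our rate is the counterpart of this result. We borrow from Ref. [10] the use of a Chebyshev polynomial of an exponential, test inversion, and moment matching. Our last term arises from small counts and is related to the logarithmic gain in estimating unseen species [12]. The new ingredients are a reduction of the network to Poisson problems in the presence of unbounded effects and reciprocity, and a variance bound valid at every count level. Together they give the full rate and the efficiency threshold.

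Section 2 defines the model. Section 3 gives the estimator and the main results, and Section 4 concludes. All proofs are in the supporting information that follows.

## 2 Sparse p₁ models

Let $A$ be the adjacency matrix of a directed graph on $V=\{1,\dots,n\}$. The dyads $(A_{ij},A_{ji})$, $i<j$, are independent, with

$$\mathbb P(A_{ij}=y,A_{ji}=z)=\frac{\exp\{y(\mu+\alpha_i+\beta_j)+z(\mu+\alpha_j+\beta_i)+\rho yz\}}{Z_{ij}},\qquad y,z\in\{0,1\}.\tag{1}$$

Here $Z_{ij}$ is the normalizing constant and $\boldsymbol\alpha,\boldsymbol\beta\in[0,\infty)^n$. A node is *ordinary* if $\alpha_i=\beta_i=0$, and a *hub* otherwise. For $\rho=0$, model (1) is the DSβM with its diagonal removed. Our estimators ignore the diagonal and our lower bounds allow it to be observed, so the results also apply to the model of Ref. [4].

Fix $\delta\in(0,1/2]$, $\kappa\in(0,1)$ and $C_0\ge1$. Let $\lambda=\lambda_n$ and the integers $s=s_n$ satisfy

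$$n^{\delta-1}\le\lambda\le C_0n,\qquad 1\le s\le(1-\kappa)n.\tag{2}$$

The class $\Theta_n(\lambda,s)$ consists of all parameters with at most $s$ hubs and

$$\lambda\le n\mathrm e^\mu\le2\lambda,\qquad 1\le \mathrm e^\rho\le C_0\,n\min\{\lambda,\lambda^{-1}\}.\tag{3}$$

This covers the parameterization $\mu=-\gamma\log n+O(1)$ of Refs. [3, 4] for every $\gamma\in[0,2)$. It always permits $\rho=0$. It also permits the scaling $\lambda\asymp1$, $\mathrm e^\rho\asymp n$ of Ref. [13], under which a sparse network has a nonvanishing proportion of mutual ties.

We write

$$p=\mathrm e^\mu,\quad a_i=\mathrm e^{\alpha_i},\quad b_j=\mathrm e^{\beta_j},\quad Z_0=1+2p+\mathrm e^\rho p^2,$$

$$\ell=\log n,\quad \varepsilon=s/n,\quad L=\log(\mathrm e+s^2/n),$$

and define

$$r_n=\frac1{\sqrt{n\lambda}}+\frac{\varepsilon}{\sqrt\lambda\,L^{3/2}}+\frac{\varepsilon}{\lambda\ell}.\tag{4}$$

Positive constants $c,C$ may depend on $\delta,\kappa,C_0$ and may change between lines. The symbol $\tilde O$ hides a fixed power of $\ell$, and "w.h.p." means with probability tending to one. A limit statement holds *uniformly* if it holds along every sequence of parameters in $\Theta_n(\lambda,s)$.

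## 3 Parameter estimation with unknown supports

### 3.1 The estimator

After very strong hubs are removed, the pooled odds of an unreciprocated edge are close to $p\bar a\bar b$, where bars denote averages over the remaining nodes. We estimate $\bar a$ and $\bar b$ without deciding which of these nodes are hubs.

**Step 1: Trimming.** Partition $V$ uniformly at random into $V_0,V_1,V_2$, where $|V_0|=\lceil n/\ell\rceil$ and the other two sizes differ by at most one. For $i\notin V_0$, let $Y_i=\sum_{j\in V_0}A_{ij}$. With increasing order statistics and $k_0=\lceil\kappa n/4\rceil$, discard $i$ if

$$Y_i>Y_{(k_0)}+\ell^2\big(Y_{(k_0)}-Y_{(1)}+1\big).\tag{5}$$

Also discard the nodes that the same rule selects from $A^\top$. Let $R_1\subset V_1$ and $R_2\subset V_2$ be the remaining sets, and put $R=R_1\cup R_2$.

**Step 2: Counts.** For $i\in R_1$, let $J_i=\{j\in R_2:A_{ji}=0\}$. Put $m=\frac12\min_i|J_i|$ and $N=|R_1|$. Independently for each $i$, draw $M_i\sim\mathrm{Poi}(m)$ and sample $\min\{M_i,|J_i|\}$ elements of $J_i$ without replacement. Let $X_i$ be the number of sampled $j$ with $A_{ij}=1$, and let $\bar X$ be the average of these counts.

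**Step 3: The excess due to hubs.** Let $K=\lceil(\delta/100)^2\ell\rceil$ and $\mathcal W=\{2^j/K:j=0,1,\dots\}$. Let $T_K$ be the Chebyshev polynomial of degree $K$. For $w\in\mathcal W$, put $h=1/(wK^2)$ and define

$$F_w(z)=\frac w2\big\{1-T_K(2\mathrm e^{-hz}-1)\big\}=\sum_{k=0}^Kc_k\mathrm e^{-khz},\qquad g_{w,u}(X)=\sum_{k=0}^Kc_k\mathrm e^{khu}(1-kh)^X,$$

with $0^0=1$. If $X\sim\mathrm{Poi}(t)$, then $g_{w,u}(X)$ is unbiased for $F_w(t-u)$. This function is nearly linear for $t$ close to $u$, but it never exceeds $w$. Set

$$\Psi_w(u)=\frac1N\sum_{i\in R_1}g_{w,u}\big(\max\{X_i,u-3\sqrt{u\ell}\}\big).$$

Let $\tilde\theta=X_{(\lceil N/\ell\rceil)}$, and let $w_0$ be the least element of $\mathcal W$ that is at least $2\tilde\theta^{1/2}K^{-3/2}$. With $\min\emptyset=\infty$, define

$$\hat v=\min\{v\in n^{-1}\mathbb Z\cap[0,n]:\Psi_{w_0}(v)<-n^{-\delta/2}w_0\},\qquad \hat u=\min\{\bar X,\hat v\},$$

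and $\hat D_w=\bar X-\hat u-\Psi_w(\hat u)$. We combine the scales by a one-sided rule in the spirit of Lepski's method [14]:

$$\hat D=\max_{w\in\mathcal W\cap[w_0,\ell^2w_0]}\{\hat D_w-\mathrm{pen}_w\},\qquad \mathrm{pen}_w=\sqrt{\hat u/N}\exp\{13(\hat u/w^2)^{1/3}\}.\tag{6}$$

**Step 4: Correction of the pooled odds.** With $\Lambda(y)=\log\{y/(m-y)\}$, define

$$\log\hat a_1=\Lambda(\bar X)-\Lambda(\bar X-\hat D).$$

Obtain $\hat a_2$ by exchanging $R_1$ and $R_2$, and put $\hat a=(|R_1|\hat a_1+|R_2|\hat a_2)/|R|$. Obtain $\hat b$ in the same way from $A^\top$. With sums over ordered pairs $i\ne j$ in $R$, let

$$U_1=\sum A_{ij}(1-A_{ji}),\qquad U_0=\sum(1-A_{ij})(1-A_{ji}),\qquad \hat\mu=\log\frac{U_1}{U_0\,\hat a\,\hat b}.\tag{7}$$

If any expression is undefined, set $\hat\mu=0$. The procedure uses polynomially many elementary operations, and its only inputs besides $A$ are δ and κ.

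### 3.2 The minimax rate

**Theorem 1.** Assume (2) and $r_n\to0$. Then $\hat\mu-\mu=O_P(r_n)$ uniformly over $\Theta_n(\lambda,s)$.

**Theorem 2.** Assume (2). There is $c>0$ such that, for all large $n$,

$$\inf_{\tilde\mu}\sup_{\Theta_n(\lambda,s)}\mathbb P\big(|\tilde\mu-\mu|\ge c\min\{r_n,1\}\big)\ge\frac13.$$

The infimum includes randomized estimators. The bound remains valid if $\rho=0$ and $\boldsymbol\beta=0$ are known and self-loops are observed.

The square of the second term of (4) is the third term multiplied by $\varepsilon\ell/L^3$. This factor is bounded, as one sees by treating $s\le n^{3/4}$ and $s>n^{3/4}$ separately. Hence $r_n\to0$ exactly when its third term tends to zero.

**Corollary 1.** Under (2), a uniformly consistent estimator of μ exists if and only if $s=o(n\lambda\log n)$.

The expected number of edges between ordinary nodes is of order $n\lambda$. Thus μ can be estimated even when there are far fewer such edges than unknown hubs, by a factor of almost $\log n$.

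### 3.3 Efficient inference

If it is known that there are no hubs, each dyad is empty, asymmetric or mutual with probabilities $(1,2p,\mathrm e^\rho p^2)/Z_0$. With ρ unknown, the inverse Fisher information for μ is then asymptotic to

$$\sigma_n^2=\frac{Z_0(1+2p)}{n^2p}.$$

We call this the oracle variance. For $p\to0$ it is asymptotic to $1/(n^2p)$, the known-support variance in Theorem 1 of Ref. [4].

Take a sequence $\omega_n\to\infty$ with $\omega_n\le\ell$. Let $\hat D^{\rm eff}=\hat D_w$, where $w$ is the least element of $\mathcal W$ that is at least $\max\{w_0,\omega_n\sqrt{\hat u}\}$. Let $\hat\mu^{\rm eff}$ be the estimator (7) computed with $\hat D^{\rm eff}$ in place of $\hat D$.

**Theorem 3.** Assume (2), and put $s_n^*=\min\{\sqrt n,\sqrt{n\lambda}\log n\}$.

(i) If $s=o(s_n^*)$ and $\omega_n$ is chosen so that $s\omega_n=o(\sqrt n)$, then uniformly over $\Theta_n(\lambda,s)$,

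$$\frac{\hat\mu^{\rm eff}-\mu}{\sigma_n}\xrightarrow{d}N(0,1),\qquad \frac{1/U_1+2/U_0}{\sigma_n^2}\xrightarrow{P}1.$$

(ii) If $\limsup s/s_n^*>0$, then no estimator $\tilde\mu$ satisfies $(\tilde\mu-\mu)/\sigma_n\xrightarrow{d}N(0,1)$ uniformly. This remains true if $\rho=0$ and $\boldsymbol\beta=0$ are known and self-loops are observed.

Under (i), the interval $\hat\mu^{\rm eff}\pm z_{1-\tau/2}\sqrt{1/U_1+2/U_0}$ has uniform asymptotic coverage $1-\tau$, whether or not the supports can be recovered. Choosing $\omega_n$ requires an upper bound on $s$.

**Table 1.** The results for $\mu=-\gamma\log n+O(1)$ under (2) and (3). Rates are truncated at one.

| Regime | Minimax rate | Consistency | Oracle normal limit |
|---|---|---|---|
| $0\le\gamma<1$ | $n^{\gamma/2-1}\{1+s/(\sqrt nL^{3/2})\}$ | always | $s=o(\sqrt n)$ |
| $\gamma=1$ | $n^{-1/2}+(s/n)(L^{-3/2}+1/\log n)$ | always | $s=o(\sqrt n)$ |
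| $1<\gamma<2$ | $n^{\gamma/2-1}+s/(n^{2-\gamma}\log n)$ | $s=o(n^{2-\gamma}\log n)$ | $s=o(n^{1-\gamma/2}\log n)$ |

For example, if $\lambda\asymp1$ and a fixed proportion of the nodes may be hubs, the best possible rate is $1/\log n$. Knowing the hubs would give the rate $n^{-1/2}$.

## 4 Conclusions

Under (2) and (3), we have determined the cost of not knowing the hubs when estimating the global density. When $s=o(s_n^*)$, there is asymptotically no cost. When $s\gg s_n^*$, every estimator is slower than the oracle, but consistency remains possible exactly as long as $s=o(n\lambda\log n)$. Neither conclusion depends on recovering the supports.

The results are asymptotic. The constants in the estimator were chosen to simplify the proofs and would need calibration before use on data; we report no simulations. We have not treated negative reciprocity, covariates, or inference on ρ and the individual hub effects.

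## Supporting information

Sections S1–S5 concern an arbitrary sequence of parameters in $\Theta_n(\lambda,s)$ with $r_n\to0$. Throughout, $n$ is sufficiently large.

### S1 Trimming

Put $x=\ell^8(\lambda^{-1/2}+\lambda^{-1})$.

**Lemma 1.** W.h.p., ordinary nodes make up at least a fraction $\kappa/2$ of each of $V_0,V_1,V_2$, no ordinary node of $V_1\cup V_2$ is discarded, and $a_i,b_i\le1+x$ for all $i\in R$.

*Proof.* The first statement follows from hypergeometric concentration. Condition on such a partition. By symmetry it suffices to study rule (5) for $A$. The marginal odds of $A_{ij}=1$ are

$$pa_ib_j\,\frac{1+\mathrm e^\rho pa_jb_i}{1+pa_jb_i}.$$

Since $\rho\ge0$, they are at least $a_i$ times their value at $a_i=b_i=1$.

Let $Y^0$ have the law of the count of an ordinary node. Denote its success probabilities by $\pi_j$, its mean by $m_0$ and its variance by $v$. The $Y_i$ are independent and stochastically dominate $Y^0$. Bernstein's inequality shows that w.h.p. all $Y_i\ge m_0-C\ell(\sqrt v+1)$, while all ordinary counts are at most $m_0+C\ell(\sqrt v+1)$. Hence $Y_{(1)}$ and $Y_{(k_0)}$ lie between these bounds, and the cutoff in (5) is at most

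$$m_0+C\ell^3(\sqrt v+1).\tag{8}$$

With $C_1=\sqrt{8/\kappa}$, Chebyshev's inequality gives $\mathbb P(Y_i<m_0-C_1\sqrt v)\le\kappa/8$. Thus $Y_{(k_0)}\ge m_0-C_1\sqrt v$ w.h.p. If $v$ exceeds a large constant, the Berry–Esseen theorem gives $\mathbb P\{Y^0\le m_0-(C_1+1)\sqrt v\}\ge c$, so $Y_{(k_0)}-Y_{(1)}\ge\sqrt v$ w.h.p. For all $v$, therefore, $Y_{(k_0)}-Y_{(1)}+1\ge c(\sqrt v+1)$ w.h.p. The cutoff then exceeds every ordinary count.

If $a_i>1+x$, then $Y_i$ dominates the count $Y^x$ obtained by multiplying all the odds of $Y^0$ by $1+x$. Its mean exceeds $m_0$ by

$$G=\sum_{j\in V_0}\frac{\pi_j(1-\pi_j)x}{1+\pi_jx}\ge\max\Big\{\frac v2\min(x,1),\ \frac{c\lambda x}{\ell}\Big\}.$$

The second bound uses only ordinary $j$, for which $\pi_j\asymp\pi_j(1-\pi_j)\asymp p$, together with $px\to0$. Since $\lambda x\ge\ell^8$ and $\lambda x^2\ge\ell^8$, we get $G\ge c\ell^7$ and $G^2\ge cv\ell^7$. Thus $m_0+G/2$ exceeds (8). As $\operatorname{Var}Y^x\le v+G$, Bernstein's inequality gives $\mathbb P(Y^x\le m_0+G/2)\le\exp(-c\ell^7)$. A union bound finishes the proof. ∎

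From now on, condition on the partition and on the dyads meeting $V_0$, and assume the event of Lemma 1. The dyads within $R$ still follow (1), and $|R_1|\asymp|R_2|\asymp n$. By (2)–(4),

$$\varepsilon x=\tilde O(r_n),\qquad \frac{1+x}n+p(2x+x^2)=\tilde O(n^{-\delta}),\qquad \mathrm e^\rho p(1+x)^2=\tilde O(1).\tag{9}$$

Let $\bar a_k,\bar b_k$ denote averages over $R_k$, and $\bar a,\bar b$ averages over $R$. All these averages are $1+\tilde O(r_n)$. For $i,j\in R$, (9) also gives

$$pa_ib_j=p+\tilde O(n^{-\delta}),\qquad Z_{ij}=Z_0+\tilde O(n^{-\delta}),\qquad Z_0\asymp1.\tag{10}$$

### S2 Reduction to Poisson counts

Let $\mathcal G$ be generated by $\{A_{ji}:i\in R_1,j\in R_2\}$. Given $\mathcal G$, the variables $A_{ij}$ with $j\in J_i$ are independent, with success probabilities

$$q_{ij}=\frac{pa_ib_j}{1+pa_ib_j}.$$

Put $q_i=|R_2|^{-1}\sum_{j\in R_2}q_{ij}$ and $t_i=mq_i$, and let θ be the value of $t_i$ when $a_i=1$. Then $t_i\ge\theta$. Equality holds for at least $\kappa N/2$ indices and fails for at most $s$.

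**Lemma 2.** On an extended probability space there are variables $X_i^*$ that, given $\mathcal G$, are independent with laws $\mathrm{Poi}(t_i)$, such that w.h.p.:

(i) $m\asymp n$ and $c\lambda\le\theta\le n/2$;

(ii) all $t_i$, $X_i$ and $X_i^*$ are $\theta+\tilde O(\sqrt\theta+1)$;

(iii) $X_i\ne X_i^*$ for at most $\tilde O(\sqrt s+sn^{-\delta})$ indices.

*Proof.* By (10),

$$\mathbb P(A_{ji}=0)=\frac{1+p}{Z_0}+\tilde O(n^{-\delta}).\tag{11}$$

Outside an event of probability at most $\mathrm e^{-cn}$, we therefore have $m\asymp n$ and $cn\le M_i\le|J_i|$ for all $i$. We work outside that event. Since $q_{ij}\ge p/(1+p)$, (i) follows.

Next, $\sum_{j\in R_2}\{q_{ij}-p/(1+p)\}\le C\lambda(a_i\bar b_2-1)=\tilde O(\sqrt\lambda+1)$. Also $p|M_i-m|\le C\ell\sqrt\lambda$ for all $i$ w.h.p. Thus θ, $t_i$ and the mean of $X_i$ given its sample all equal $mp/(1+p)+\tilde O(\sqrt\lambda+1)$. Bernstein's inequality gives (ii).

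For (iii), we use Ehm's inequality [15]. It implies that a sum of $M$ independent Bernoulli variables, with probabilities $\pi_j$ of average $\bar\pi$, is within total variation distance

$$\min\Big\{1,\frac1{M\bar\pi(1-\bar\pi)}\Big\}\sum_j(\pi_j-\bar\pi)^2$$

of $\mathrm{Bin}(M,\bar\pi)$.

Put $\eta_i=pa_ix$ and $z_{ij}=q_{ij}-q_i$. For fixed $i$, the $q_{ij}$ have a common value except at no more than $s$ indices, where they exceed it by at most $\eta_i$. Hence, with sums over $R_2$,

$$\sum_jz_{ij}=0,\qquad\sum_j|z_{ij}|\le2s\eta_i,\qquad\sum_jz_{ij}^2\le s\eta_i^2.$$

By (11), $\sum_{j\in J_i}z_{ij}$ has mean $\tilde O(sn^{-\delta}\eta_i)$ and variance at most $s\eta_i^2$. Let $\bar q_i$ be the average of $q_{ij}$ over the sample. Given $\mathcal G$ and $M_i$, the difference $\bar q_i-q_i$ has mean $|J_i|^{-1}\sum_{j\in J_i}z_{ij}$ and variance at most $s\eta_i^2/(M_i|J_i|)$. Consequently,

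$$n\,\mathbb E|\bar q_i-q_i|=\tilde O\{\eta_i(\sqrt s+sn^{-\delta})\}.$$

Given the sample, the total variation distance between the law of $X_i$ and $\mathrm{Bin}(M_i,q_i)$ is at most

$$\frac{Cs\eta_i^2}{1+\lambda}+\frac{Cn|\bar q_i-q_i|}{1+\sqrt\lambda}.$$

The first term comes from Ehm's inequality. The second compares two binomial laws, by trialwise coupling if $\lambda\le1$ and by Pinsker's inequality otherwise.

Now $\eta_i/(1+\sqrt\lambda)\le2\ell^8a_i/n$, $\sum_ia_i=\tilde O(n)$ and $\max_ia_i/n=\tilde O(n^{-\delta})$. The expected sum of the distances is therefore $\tilde O(\sqrt s+sn^{-\delta})$. Mixing $\mathrm{Bin}(M_i,q_i)$ over $M_i\sim\mathrm{Poi}(m)$ gives $\mathrm{Poi}(t_i)$. Couple each row maximally, independently given $\mathcal G$, and apply Markov's inequality with an extra factor $\ell$. ∎

### S3 The Chebyshev statistics

Define

$$w_*=\max\{K^{-1},\sqrt\theta K^{-3/2}\},\qquad \nu_w=(\theta/w^2)^{1/3}.$$

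For $w\ge w_*$ we have $\nu_w\le K$ and $Kh\le\min\{1,\sqrt{K/\theta}\}$.

**Lemma 3.** Let $w\ge w_*$ and fix $B>0$.

(i) We have $\sum_k|c_k|\le w6^K$. Moreover, $0\le F_w(z)\le w$ for $z\ge0$, $F_w(z)\le z$ for $z\le0$, and $|F_w(z)-z|\le C_B|z|^2/w$ for $|z|\le Bw$.

(ii) For any set $I$ of independent variables $X_i^*\sim\mathrm{Poi}(t_i)$ with $t_i\ge\theta$,

$$\mathbb E\sup_{u\le\theta+Bw}\Big|\sum_{i\in I}\{g_{w,u}(X_i^*)-F_w(t_i-u)\}\Big|\le C_B\,w10^K\sqrt{|I|}.$$

(iii) If $X\sim\mathrm{Poi}(\theta)$ and $u\in\mathbb C$ satisfies $|u-\theta|\le\Delta\le Bw$, then

$$\operatorname{Var}\{X-g_{w,u}(X)\}\le C_B\,\theta\,\frac{\Delta^2+\theta}{w^2}\,\mathrm e^{9\nu_w}.$$

The exponent in (iii) involves $\nu_w$ rather than $K$. This is why a polynomial of logarithmic degree can be used without loss of efficiency when counts are small.

*Proof.* (i) The roots of $T_K(2y-1)$ are positive, so its coefficients alternate in sign. Their absolute values sum to $T_K(3)\le6^K$. The bound for $z\ge0$ follows from $|T_K|\le1$ on $[-1,1]$.

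The Taylor coefficients of $T_K$ at 1 are nonnegative, and $T_K'(1)=K^2$. This gives $F_w(0)=0$, $F_w'(0)=1$ and $F_w(z)\le z$ for $z\le0$. For complex $z$, it also gives

$$|T_K(2\mathrm e^{-hz}-1)|\le T_K(2\mathrm e^{h|z|}-1)=\cosh\big(2K\operatorname{arcosh}\mathrm e^{h|z|/2}\big).$$

Since $\operatorname{arcosh}\mathrm e^y\le y+\sqrt{2y}$ for $y\ge0$, we obtain $|F_w(z)|\le w\exp\{2\sqrt{|z|/w}+|z|/(wK)\}$. Apply Cauchy's estimate for $F_w''$ on circles of radius $w$ and integrate from zero:

$$|F_w'(z)-1|\le C\frac{|z|}w\exp\Big\{2\sqrt{\frac{|z|}w}+\frac{|z|}{wK}\Big\}.\tag{12}$$

A second integration completes (i).

(ii) Write

$$g_{w,u}(X)=\sum_kc_k\mathrm e^{kh(u-\theta)}\cdot\mathrm e^{kh\theta}(1-kh)^X.$$

The first exponential is at most $\mathrm e^B$, and the remaining random factor does not involve $u$. With $y=kh$ and $X\sim\mathrm{Poi}(t)$, that factor has mean $\mathrm e^{-y(t-\theta)}$ and second moment

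$$\exp\{2y\theta-(2y-y^2)t\}\le\mathrm e^{y^2\theta}\le\mathrm e^K.$$

Sum the resulting bounds over $k$, using (i) and $6\sqrt{\mathrm e}<10$.

(iii) Under $\mathrm{Poi}(t)$, the statistic has mean $f(t)=t-F_w(t-u)$. Parseval's identity for the Poisson–Charlier polynomials gives

$$\operatorname{Var}\{X-g_{w,u}(X)\}=\sum_{j\ge1}\frac{\theta^j|f^{(j)}(\theta)|^2}{j!}=\mathbb E|f(\theta+\sqrt\theta Z)-f(\theta)|^2.$$

Here $Z$ is standard complex Gaussian, and the second equality follows from $\mathbb EZ^j\bar Z^k=j!\,\mathbf 1\{j=k\}$. By (12), with $\nu=\nu_w$, the squared modulus is at most

$$C_B\,\theta|Z|^2\,\frac{\Delta^2+\theta|Z|^2}{w^2}\exp\{4\nu^{3/4}|Z|^{1/2}+2\nu^{3/2}|Z|/K\}.$$

Young's inequality bounds the exponent by $|Z|^2/2+5\nu+4\nu^3/K^2\le|Z|^2/2+9\nu$. Since $|Z|^2$ is standard exponential, taking expectations proves (iii). ∎

### S4 Estimation of the excess

Let $\bar t=N^{-1}\sum_it_i$ and $D=\bar t-\theta$.

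**Lemma 4.** Both $\bar X-\bar t$ and $\hat D-D$ are $O_P(\theta r_n)$, and $D=\tilde O(\theta r_n)$ w.h.p. Under the conditions of Theorem 3(i), $\hat D^{\rm eff}-D=o_P(\theta r_n)$.

*Proof.* Moments are taken given $\mathcal G$, and we use the conclusions of Lemma 2. Put

$$\mathcal E=\sqrt{\theta/N}+\varepsilon w_*,\qquad \mathcal W_*=\mathcal W\cap[w_*,\ell^3w_*],\qquad B=40/\kappa.$$

Then $\mathcal E=O(\theta r_n)$ and $\sqrt\theta+1=\tilde O(w_*)$. In particular, $D=\tilde O(\varepsilon w_*)=\tilde O(\theta r_n)$.

As $N\theta\ge cn^\delta$, we have $w_*/N\le Cn^{-\delta/2}\sqrt{\theta/N}$. Hence $\sqrt s\,w_*/N\le C\sqrt{\varepsilon w_*\cdot w_*/N}\le Cn^{-\delta/4}\mathcal E$, and so

$$n^{\delta/20}\,\tilde O\big\{(\sqrt s+sn^{-\delta})w_*/N\big\}=o\big(\min\{\mathcal E,n^{-\delta/2}w_*\}\big).\tag{13}$$

Also $\sqrt{D/N}=\tilde O(\sqrt s\,w_*/N)$. Lemma 2 and the Poisson variance now give

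$$e_1:=\bar X-\bar t=O_P(\sqrt{\theta/N})+o_P(\mathcal E).\tag{14}$$

In particular, $e_1$ is $O_P(\mathcal E)$, $o_P(\theta)$ and $o_P(w_*)$.

*(a) The initial scale.* Each $X_i^*$ is below $\theta-2\sqrt{\theta\log\ell}$ with probability at most $\ell^{-2}$. If $t_i=\theta$, it is at most $\theta+2\sqrt\theta$ with probability at least $3/4$. The coupling has $o(N/\ell)$ mismatches. Thus $|\tilde\theta-\theta|\le2\sqrt{\theta\log\ell}$ w.h.p. Treating $\theta\ge K$ and $\theta<K$ separately gives $w_*\le w_0\le6w_*$.

*(b) Removal of the coupling error.* Let $w\in\mathcal W_*$ and $0\le u\le\theta+Bw_*$. Since $u/w^2\le K^3+BK$, every summand of $\Psi_w(u)$ has absolute value at most

$$w6^K\exp\{3\sqrt{u\ell}/(wK)\}\le w6^K\mathrm e^{4\sqrt{K\ell}}\le wn^{\delta/20}.$$

W.h.p., all $X_i^*\ge(\theta-\sqrt{6\theta\ell})_+\ge(u-3\sqrt{u\ell})_+$. For the last inequality, note that its right side is nondecreasing in $u$. If it is positive at $u=\theta+Bw_*$, then $\theta\ge\ell$ and $Bw_*=o(\sqrt{\theta\ell})$.

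The truncation therefore does not affect the $X_i^*$. Uniformly in these $u$ and $w$, $\Psi_w(u)$ differs from $N^{-1}\sum_ig_{w,u}(X_i^*)$ by a term of the form (13).

*(c) The initial location.* Since $10^K\le n^{\delta/20}$, part (b) and Lemma 3(ii) give

$$\Psi_{w_0}(v)=N^{-1}\sum_iF_{w_0}(t_i-v)+o_P(n^{-\delta/2}w_0)$$

uniformly for $0\le v\le\theta+Bw_*$. The main term is nonnegative for $v\le\theta$. For $v>\theta$, it is at most $-\kappa(v-\theta)/2+\min\{1,s/N\}w_0$. Thus w.h.p.

$$0\le\hat v-\theta\le\min\{B,\ C(\varepsilon+n^{-\delta/2})\}\,w_*.$$

We also have $-|e_1|\le\hat u-\theta\le D+|e_1|$. Use the bound on $\hat v$ if $\varepsilon\ge n^{-\delta/2}$, and use $D=\tilde O(\varepsilon w_*)$ otherwise. This yields, w.h.p.,

$$\hat u\ge\theta/2,\qquad|\hat u-\theta|\le Bw_*,\qquad(\hat u-\theta)^2/w_*\le C\varepsilon w_*+o_P(\mathcal E).\tag{15}$$

*(d) Bias and fluctuation.* Define

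$$G_w(u)=\frac1N\sum_{i:t_i=\theta}\{X_i^*-\theta-g_{w,u}(X_i^*)+F_w(\theta-u)\},$$

$$H_w(u)=\frac1N\sum_i\{F_w(t_i-u)-(\theta-u)\}.$$

By Lemma 3(ii) and (13), the centered contribution of the indices with $t_i>\theta$ is $o_P(\mathcal E)$, even after summing over the $O(\log\ell)$ elements of $\mathcal W_*$. Hence, uniformly in $w\in\mathcal W_*$,

$$\hat D_w-D=G_w(\hat u)-H_w(\hat u)+o_P(\mathcal E).\tag{16}$$

By Lemma 3(i), a summand of $H_w(\hat u)$ with $t_i=\theta$ is $O\{(\hat u-\theta)^2/w_*\}$. Every other summand lies in $[-Cw_*,Cw]$. By (15),

$$-C\varepsilon w_*-o_P(\mathcal E)\le H_w(\hat u)\le C\varepsilon w+o_P(\mathcal E).\tag{17}$$

The function $G_w$ is entire. For $0<\Delta\le Bw_*$, Cauchy's formula on $|u-\theta|=2\Delta$ and Lemma 3(iii) give

$$\mathbb E\sup_{|u-\theta|\le\Delta}|G_w(u)|^2\le C\,\frac\theta N\,\frac{\Delta^2+\theta}{w^2}\,\mathrm e^{9\nu_w}.\tag{18}$$

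*(e) The adaptive rule.* On $\{\hat u\ge\theta/2\}$, we have $\mathrm{pen}_w\ge\tau_w:=\sqrt{\theta/(2N)}\,\mathrm e^{10\nu_w}$. Let

$$\Xi=\max_{w\in\mathcal W_*}\Big(\sup_{|u-\theta|\le Bw_*}|G_w(u)|-\tau_w\Big)_+.$$

The inequality $(y-\tau)_+\le y^2/(4\tau)$, bound (18) and the geometric spacing of $\mathcal W_*$ show that

$$\mathbb E\Xi\le C\sqrt{\theta/N}\sum_{w\in\mathcal W_*}\big(w_*^2/w^2+\nu_w^3\big)\mathrm e^{-\nu_w}\le C\sqrt{\theta/N}.$$

By (16) and (17), for every $w$ allowed in (6),

$$-2\,\mathrm{pen}_w-C\varepsilon w-O_P(\mathcal E)\le\hat D-D\le O_P(\mathcal E).\tag{19}$$

Take the least $w\in\mathcal W$ with $w\ge\max\{w_0,10^3\sqrt\theta L^{-3/2}\}$. It is allowed in (6), and it satisfies $\varepsilon w=O(\theta r_n)$ and $\nu_w\le L/100$. If $\hat u\le2\theta$, then

$$\mathrm{pen}_w\le C\sqrt{\theta/N}\,\mathrm e^{L/4}\le C\sqrt{\theta/N}\Big(1+\frac s{\sqrt nL^{3/2}}\Big)=O(\theta r_n).$$

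If $\hat u>2\theta$, then (15) gives $\hat u\le2Bw_*$, so $\hat u/w^2\le2BK$. Moreover, $\hat u\le\theta+D+|e_1|$ and $|e_1|\le\theta/2$ imply $\hat u\le4D$. In this case $\mathrm{pen}_w\le n^{o(1)}\sqrt{D/N}=o(\mathcal E)$ by (13). Thus (19) gives $\hat D-D=O_P(\theta r_n)$.

*(f) The efficient rule.* Under the conditions of Theorem 3(i),

$$\varepsilon(w_*+\omega_n\sqrt\theta)=o(\sqrt{\theta/N}).$$

Hence $\mathcal E\sim\sqrt{\theta/N}$, and w.h.p. $|\hat u-\theta|\le D+|e_1|\le\Delta$ for some $\Delta=\tilde O(\sqrt{\theta/N})$. This Δ is $o(\min\{\theta,\sqrt\theta,w_*\})$. The selected $w$ therefore belongs to $\mathcal W_*$ and satisfies

$$\omega_n\sqrt\theta/2\le w\le C(w_*+\omega_n\sqrt\theta).$$

Summing (18) over $w\in\mathcal W_*$ with $w\ge\omega_n\sqrt\theta/2$ gives $G_w(\hat u)=O_P(\omega_n^{-1}\sqrt{\theta/N})$. By (16) and (17), $\hat D^{\rm eff}-D=o_P(\sqrt{\theta/N})=o_P(\theta r_n)$. ∎

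### S5 Proofs of Theorem 1 and Theorem 3(i)

We use the following elementary fact. If $z_k\ge1$ and all ratios of a set of positive weights are $1+O(\zeta)$, then the weighted mean of the $z_k$ is $\bar z+O\{\zeta(\bar z-1)\}$. To see this, apply the comparison of weights to the nonnegative numbers $z_k-1$.

The odds $\bar t/(m-\bar t)$ equal $p$ times the mean of $a_ib_j$ over $R_1\times R_2$ with weights $(1+pa_ib_j)^{-1}$. The same holds for θ with every $a_i$ replaced by 1. By (9) and (10),

$$\Lambda(\bar t)-\Lambda(\theta)=\log\bar a_1+\tilde O(n^{-\delta}r_n).\tag{20}$$

Also $\bar t\le(1-c)m$. On $[\theta/2,(1-c/2)m]$, we have $|\Lambda'|\le C/\theta$ and $|\Lambda''|\le C/\theta^2$. Let $e_2$ be the error of $\hat D$ or $\hat D^{\rm eff}$, whichever is used. Then $\log\hat a_1=\Lambda(\bar t+e_1)-\Lambda(\theta+e_1-e_2)$, so w.h.p.

$$|\log(\hat a_1/\bar a_1)|\le\frac C\theta\big(|e_2|+|e_1|\min\{1,D/\theta\}\big)+o(r_n).$$

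By Lemma 4, this is $O_P(r_n)$ for the adaptive rule and $o_P(r_n)$ for the efficient rule. The other three corrections obey the same bounds by symmetry; no independence between them is needed. The bounds therefore hold for $\log\{\hat a\hat b/(\bar a\bar b)\}$.

Next, $\mathbb EU_1/\mathbb EU_0$ equals $p$ times the mean of $a_ib_j$ over $i\ne j$ in $R$ with weights $1/Z_{ij}$. Omitting the diagonal changes the unweighted mean by

$$O\{(\bar a\bar b-1)/n+\varepsilon x(2+x)/n\}=\tilde O(n^{-\delta}r_n).$$

Consequently $\log(\mathbb EU_1/\mathbb EU_0)=\mu+\log(\bar a\bar b)+o(r_n)$. The error of either estimator of μ is therefore

$$\log\frac{U_1}{\mathbb EU_1}-\log\frac{U_0}{\mathbb EU_0}-\log\frac{\hat a\hat b}{\bar a\bar b}+o(r_n).\tag{21}$$

Each of $U_1$ and $U_0/2$ is a sum of independent indicators with mean at least $cn\lambda$. The first two terms of (21) are thus $O_P\{(n\lambda)^{-1/2}\}$. This proves Theorem 1.

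Under the conditions of Theorem 3(i), we have $r_n\asymp\sigma_n\asymp(n\lambda)^{-1/2}$, $|R|\sim n$ and $\bar a\bar b\to1$. Hence $\mathbb EU_1\sim n^2p/Z_0$ and $\mathbb EU_0\sim n^2/Z_0$, which proves consistency of the variance estimator. By (21),

$$\hat\mu^{\rm eff}-\mu=\sum_{i<j\text{ in }R}\xi_{ij}+o_P(\sigma_n),\qquad \xi_{ij}=\frac{\mathbf 1\{A_{ij}+A_{ji}=1\}}{\mathbb EU_1}-\frac{2\,\mathbf 1\{A_{ij}+A_{ji}=0\}}{\mathbb EU_0}.$$

The $\xi_{ij}$ are independent, are bounded by $C\sigma_n^2$, and have means that sum to zero. Their second moments sum to $1/\mathbb EU_1+2/\mathbb EU_0\sim\sigma_n^2$. Moreover,

$$|\mathbb E\xi_{ij}|\le Cn^{-2}\{a_ib_j+a_jb_i-2+o(1)\}.$$

Thus $\sum|\mathbb E\xi_{ij}|=o(1)$ and $\sum(\mathbb E\xi_{ij})^2=o(\sigma_n^2)$. The variance of the sum is asymptotic to $\sigma_n^2$, and the Lindeberg theorem proves Theorem 3(i). ∎

### S6 Proofs of Theorem 2 and Theorem 3(ii)

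**Reduction.** Given independent $X_i\sim\mathrm{Poi}(t_i)$, $1\le i\le n$, place $X_i$ balls independently and uniformly in the $n$ cells of row $i$. Set $A_{ij}=1$ if cell $(i,j)$ is occupied. The entries are independent, with log-odds $\phi(t_i)$, where $\phi(t)=\log(\mathrm e^{t/n}-1)$.

Suppose that all $t_i\ge\theta$, with at most $s$ strict inequalities. Then $A$ follows the DSβM with self-loops, with $\mu=\phi(\theta)$, $\alpha_i=\phi(t_i)-\phi(\theta)$ and $\boldsymbol\beta=0$. Passing from the counts to $A$ cannot increase total variation distance.

Put $\theta_0=n\log(1+\lambda/n)\asymp\lambda$, $\theta_1=\theta_0+\Delta$ and $\mu_j=\phi(\theta_j)$. On $[\theta_0,2\theta_0]$ we have $\phi'\asymp1/\lambda$. Hence there is $c_1>0$ such that, for $0<\Delta\le c_1\lambda$, both $\mu_0$ and $\mu_1$ satisfy (3), and

$$\mu_1-\mu_0\asymp\Delta/\lambda.\tag{22}$$

The next lemma is an explicit version of the moment matching arguments of Refs. [10, 12].

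**Lemma 5.** Let $k\ge1$ be an integer, $W>0$, $0<\eta\le1/2$ and $\Delta=\eta W/(8k^2)$. There are probability measures $\Pi_j$ on $[\theta_j,\infty)$ with $\Pi_j\{\theta_j\}\ge1-\eta$, $j=0,1$, whose Poisson mixtures $Q_j$ satisfy

$$\chi^2(Q_1\Vert Q_0)\le8\eta^2\sum_{l>k}\frac{(4W^2/\theta_0)^l}{l!},\qquad \mathrm{TV}(Q_0,Q_1)\le\eta\sum_{l>k}\frac{(4W)^l}{l!}.\tag{23}$$

*Proof.* Map the extremal points of $T_k$ affinely to $\theta_1=y_0<\dots<y_k=\theta_1+W$. Let $u_j$ be the $j$th Lagrange basis polynomial evaluated at $\theta_0$. Then $P(\theta_0)=\sum_ju_jP(y_j)$ for every polynomial $P$ of degree at most $k$.

The product formula shows that $u_0\ge1$ and that $u_j$ has sign $(-1)^j$. Taking $P$ to be the rescaled Chebyshev polynomial gives

$$\sum_j|u_j|=T_k(1+2\Delta/W)\le\cosh(2k\sqrt{\Delta/W})\le1+\eta.$$

Therefore $\sum_{j\ge1}|u_j|\le\eta$. Let $\Pi_0$ give weight 1 to $\theta_0$ and weight $|u_j|$ to $y_j$ for odd $j$. Let $\Pi_1$ give weight $u_j$ to $y_j$ for even $j$. Divide both by their common total weight, which is at least one. The support and mass requirements follow.

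The moments $m_l=\int(t-\theta_0)^l\,\mathrm d(\Pi_1-\Pi_0)$ vanish for $l\le k$. For $l>k$, they satisfy $|m_l|\le\Delta^l+\eta(2W)^l\le2\eta(2W)^l$.

Let $P_t$ be the Poisson mass function. We have $Q_0\ge P_{\theta_0}/2$ and

$$\sum_y\frac{P_t(y)P_{t'}(y)}{P_{\theta_0}(y)}=\exp\{(t-\theta_0)(t'-\theta_0)/\theta_0\}.$$

Hence $\chi^2(Q_1\Vert Q_0)\le2\sum_lm_l^2/(l!\,\theta_0^l)$, which gives the first bound.

For the second, $\mathrm{Poi}(t)$ is the convolution of $\mathrm{Poi}(t-\theta_0)$ and $\mathrm{Poi}(\theta_0)$. It suffices to compare the mixtures of $\mathrm{Poi}(t-\theta_0)$. Expanding the exponential in their mass functions bounds the distance by

$$\frac12\sum_{y,j\ge0}\frac{|m_{y+j}|}{y!\,j!}=\frac12\sum_l\frac{2^l|m_l|}{l!}.\qquad∎$$

Draw $t_1,\dots,t_n$ independently from $\Pi_j$. Using $l!\ge(k/\mathrm e)^l$ for $l>k$ in (23), we obtain two constructions.

**(A)** Take $W=\xi\sqrt{\theta_0k}$ with $0<\xi\le1/8$. Then

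$$\Delta=\frac{\eta\xi\sqrt{\theta_0}}{8k^{3/2}},\qquad \chi^2:=\chi^2(Q_1\Vert Q_0)\le10\eta^2(11\xi^2)^{k+1}.$$

The total variation distance between the product mixtures is at most $\frac12(\mathrm e^{n\chi^2}-1)^{1/2}$.

**(B)** Take $k=\lceil2\ell\rceil$ and $W=k/40$. Then $\Delta\asymp\eta/\ell$, and the distance between the product mixtures is at most $1/n$.

*Proof of Theorem 2.* In (A), take $\xi=1/8$ and $k=\lceil L\rceil$. In both constructions take $\eta=\varepsilon/100$, decreasing it if necessary until $\Delta\le c_1\lambda$. In (A), $n\chi^2\le10^{-3}(s^2/n)\mathrm e^{-L}\le10^{-3}$. In both cases, then, the product mixtures are within distance $0.02$.

By Markov's inequality, each prior gives probability at most $0.01$ to having more than $s$ hubs. Test the two mixtures by comparing $\tilde\mu$ with $(\mu_0+\mu_1)/2$. The two error probabilities sum to at least $0.98$. Hence some parameter in $\Theta_n(\lambda,s)$ satisfies

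$$\mathbb P\{|\tilde\mu-\mu|\ge(\mu_1-\mu_0)/2\}\ge0.48.$$

By (22), constructions (A) and (B) give the second and third terms of (4), each truncated at a constant.

For the first term, use point masses at $\theta_0$ and $\theta_1$ with $\Delta=0.01\sqrt{\theta_0/n}$. The product laws have chi-squared divergence $\exp(10^{-4})-1$, and the same test argument applies. The largest of the three terms is at least $r_n/3$, which proves the theorem. ∎

*Proof of Theorem 3(ii).* Along a subsequence, for some fixed $c_2\in(0,1)$, one of the following two cases holds. Constants below may depend on $c_2$ but not on ξ.

If $s\ge c_2\sqrt n$, use (A) with $k=1$, $\eta=c_2/(2\sqrt n)$ and a small fixed ξ. The product mixtures are within distance $C\xi^2$, whereas (22) gives $\mu_1-\mu_0\ge c\xi\sigma_n$.

If $s\ge c_2\sqrt{n\lambda}\,\ell$, use (B) with $\eta=c_2\sqrt{n\lambda}\,\ell/(2n)$. The distance tends to zero, whereas $\mu_1-\mu_0\ge c\sigma_n$.

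In both cases $\Delta=O(\sqrt{\lambda/n})=o(\lambda)$, $s\to\infty$ and $n\eta\le s/2$. By Chebyshev's inequality, both priors are concentrated on $\Theta_n(\lambda,s)$ up to probability $o(1)$.

Suppose that $\tilde\mu$ had the stated uniform normal limit. The event $\{\tilde\mu\le\mu_0\}$ would have probability $1/2+o(1)$ under the first mixture. Under the second, its probability would be at most $\Phi(-c\xi)+o(1)$ in the first case and $\Phi(-c)+o(1)$ in the second, where Φ is the standard normal distribution function. For sufficiently small ξ, either difference exceeds the corresponding total variation bound. This contradiction completes the proof. ∎
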